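# THE COST OF EXACT AND APPROXIMATE SUM-PRODUCT INFERENCE WITH TRIANGULAR POTENTIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*We ask how far the elimination algorithms for clustering with triangular potentials can be improved. We model them as circuits which combine the pairwise odds and their inverses by products, sums and maxima. Our main result concerns approximation when all log-odds lie in $[-1,1]$. For $4(\log n)/n\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small constant, the least number of sums and maxima needed to obtain the log-partition function or the MAP score of $n$ items within $\varepsilon n^2$ is $(3-\Theta(\sqrt\varepsilon\log(1/\varepsilon)))^n$. For fixed $\varepsilon$, unrestricted algorithms reach this accuracy in polynomial time. For exact inference with arbitrary odds the least number is $(3^{n-1}-1)/2$. Finally we consider clusterings which evolve by coagulation and fragmentation, with arbitrary pairwise evidence. Over polynomially many time steps, enumerating all clusterings is essentially optimal: unconditionally for circuits, and under the Strong Exponential Time Hypothesis for all algorithms.*

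## KEYWORDS

*Clustering, Graphical Models, Sum-Product Circuits, Dynamic Programming, Lower Bounds*

## 1. INTRODUCTION

An investor who wishes to treat similar assets as a single holding must turn noisy pairwise similarities into a consistent grouping. Pacchiano and Williams [1] do this with a graphical model which has a binary variable for each pair of assets, and a *triangular potential* enforcing transitivity on each triple. The associated MAP problem is also known as clique partitioning [2] or weighted correlation clustering [3]. They perform inference by elimination, for which they quote a worst-case cost of $2^{n^2}$, and they prove that the MAP problem is NP-hard. They also suggest that a hidden Markov model driven by a few coagulation and fragmentation parameters might allow tractable inference.

Faster exact methods are known. A recursion over subsets, going back to Jensen [4], takes about $3^n$ operations, and Kohonen and Corander [5] use it to compute clustering posteriors. Fast subset convolution [6] lowers the base to 2 for the partition function, but it relies on subtraction, and [5] reports that rounding errors ruined its floating-point output at $n=18$. It is therefore natural to ask what can be done with only the operations that elimination uses, particularly if a rough answer is acceptable.

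Lower bounds for such *monotone* computations go back to Schnorr [7] and Jerrum and Snir [8]. Methods based on Sidon-type sets of monomials are developed in [9, 10]; applied to clusterings with two clusters, they give bounds of order $2^n$ for exact inference. More recent work uses extension complexity [11] and allows multiplication of scores by scalars [12]. For approximation, Jukna and Seiwert [13] bound the size of dynamic programs that achieve a given ratio on all nonnegative weights. There are also lower bounds for sum-product networks that approximate a fixed distribution [14, 15].

We know of no superpolynomial circuit bound for clustering with bounded log-odds and an error as large as $\varepsilon n^2$ in the logarithm. Indeed, for fixed $\varepsilon$ this problem is easy in other models. Merging clusters at random into $O(1/\varepsilon)$ groups reduces it to a dense constraint satisfaction problem, which can be approximated in polynomial time [16] and by linear programs of polynomial size [17]. Neither NP-hardness nor extension complexity can therefore supply such a bound.

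Our main contribution is to show that circuits nevertheless need almost $3^n$ operations, and to find the order of the saving in the exponent (Theorem 2). The proof attaches an approximate integer gradient to each gate that matters for a given clustering. It then shows that a gate must distinguish either all or none of the test clusterings that use it, which prevents errors from accumulating with depth. We also find the precise cost of exact inference by circuits (Theorem 1). Lastly we show that the two-parameter hidden Markov model is, in the worst case, about as costly as listing its states (Theorem 3). Backurs and Tzamos [18] give conditional lower bounds for Viterbi decoding when the transition matrix is part of the input; here the transitions are fixed and only the evidence varies.

Section 2 defines the model of computation. Section 3 treats the subset recursion as a benchmark and develops the counting tools. Section 4 deals with approximation, Section 5 with the dynamic model, and Section 6 lists what remains open.

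## 2. PROBLEM SPECIFICATION

Let $[n]=\{1,\dots,n\}$ and let $E$ be the set of unordered pairs of items. Logarithms are natural unless marked otherwise.

**Definition 1** *Clustering.*

A clustering $\pi$ is a partition of $[n]$, and $\pi(v)$ is the cluster containing $v$. The vector $\chi_\pi\in\{0,1\}^E$ indicates the pairs lying in a common cluster. The number of clusterings is the Bell number $B_n\le n^n$.

**Definition 2** *Partition function and MAP score.*

In [1] each pair $e$ has a probability $\hat p_e$, and the posterior is the product measure conditioned on transitivity. Put $x_e=\hat p_e/(1-\hat p_e)$ and $w_e=\log x_e$. The posterior probability of $\pi$ is then proportional to $x^{\chi_\pi}=e^{\langle\chi_\pi,w\rangle}$. We define

$$Z(w)=\sum_\pi e^{\langle\chi_\pi,w\rangle},\qquad M(w)=\max_\pi\,\langle\chi_\pi,w\rangle,$$

so that

$$M\le\log Z\le M+n\log n. \tag{1}$$

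**Definition 3** *Circuit.*

A circuit is a directed acyclic graph of gates with one output $F$. A *leaf* holds a monomial $cx^a$ with $c>0$ and $a\in\mathbb Z^E$. Every other gate $g$ has two wires, leading to children $g_1,g_2$. It is either a *product gate* $g=g_1g_2$ or a *sum gate* $g=g_1\oplus g_2$, where each $\oplus$ may be $+$ or $\max$. We regard gates as positive functions of $w$. The *cost* of a circuit is its number of sum gates.

Sum-product and max-product elimination in any order give circuits, once the constant zeros of the triangular potentials have been simplified away. So does any other dynamic program built from these operations whose structure depends only on $n$. Products and negative exponents are free. Subtraction, division by computed values, fractional powers and branching on the data are excluded.

Log-convexity is preserved by products, sums and maxima, so $\log g$ is convex in $w$ for every gate $g$.

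**Definition 4** *Support.*

The support of a leaf $cx^a$ is $\{a\}$. The support $\operatorname{supp}g$ of a sum gate is the union of the supports of its children, and that of a product gate is their Minkowski sum.

**Definition 5** *Accuracy.*

Let $Q=[-1,1]^E$. A circuit is *$\varepsilon$-accurate* if $|\log F-\log Z|\le\varepsilon n^2$ throughout $Q$, or if $|\log F-M|\le\varepsilon n^2$ throughout $Q$.

The cube $Q$ corresponds to probabilities $\hat p_e$ between about $0.27$ and $0.73$. Nothing is required outside it.

## 3. THE SUBSET RECURSION

We begin with the standard exact method [4, 5].

**Algorithm 1** *Subset recursion.*

1. Set $Z_\varnothing=1$.
2. For each nonempty $S\subseteq\{2,\dots,n\}$ in order of size, and finally for $S=[n]$, set
$$Z_S=\bigoplus_{X:\ \min S\in X\subseteq S}\Big(\prod_{e\subseteq X}x_e\Big)Z_{S\setminus X}. \tag{2}$$
3. Output $Z_{[n]}$.

The output is $Z$ when $\oplus$ is $+$, and $e^M$ when $\oplus$ is $\max$. The cost is

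$$(2^{n-1}-1)+\sum_{k=1}^{n-1}\binom{n-1}{k}(2^{k-1}-1)=\frac{3^{n-1}-1}{2}.$$

### 3.1. Counting sum gates

All our circuit bounds use the following principle, which is in the spirit of [7, 9]. Let $K$ be a finite set and suppose that every gate $g$ has been assigned a set $K_g\subseteq K$. We say that $g$ *carries* $U\subseteq K$ if $|U|\le1$ or $U\subseteq K_g$.

**Lemma 1** *The cost is at least $|K|-1$ provided that:*

1. *$K_F=K$, and $K_g=\varnothing$ at every leaf;*
2. *at each sum gate, $K_g=U_1\cup U_2$ where $g_i$ carries $U_i$;*
3. *at each product gate, for all $a,b\in K_g$ there is $c\in K$ such that each of $\{a,c\}$ and $\{c,b\}$ is carried by a child.*

*Proof.* Process the gates, children first, while building a graph on $K$ in which each processed set $K_g$ lies within one component. A sum gate needs at most one new edge, and other gates need none. The final graph is connected. ∎

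**Lemma 2** *Let $K\subseteq\mathcal P\subseteq\{0,1\}^d$ satisfy the following conditions.*

*(i) If $a\ne b$ and $a'\ne b'$ belong to $K$, and $a+t,\ b+t,\ a'-t,\ b'-t$ belong to $\mathcal P$, then $t=0$.*

*(ii) If $a,b\in K$ and $c,c'\in\mathcal P$ satisfy $a+b=c+c'$, then $c\in K$ or $c'\in K$.*

*If $\log F(w)-\max_{a\in\mathcal P}\langle a,w\rangle$ is bounded on $\mathbb R^d$, then the circuit has cost at least $|K|-1$.*

*Proof.* Assume $|K|\ge2$. As $\lambda\to\infty$, the quantity $\lambda^{-1}\log F(\lambda w)$ tends to $\max_{a\in\operatorname{supp}F}\langle a,w\rangle$. Hence $\operatorname{supp}F$ and $\mathcal P$ have the same convex hull. The only integer points of that hull are its vertices, so $\operatorname{supp}F=\mathcal P$.

Call $t$ admissible for $g$ if $t+\operatorname{supp}g$ lies in $\mathcal P$ and contains at least two points of $K$. Applying (i) to the difference of two admissible vectors shows that there is at most one. Let $K_g=K\cap(t+\operatorname{supp}g)$ if it exists, and $K_g=\varnothing$ otherwise. Condition 1 of Lemma 1 is clear, and condition 2 holds with $U_i=K\cap(t+\operatorname{supp}g_i)$.

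At a product gate write $a=t+a_1+a_2$ and $b=t+b_1+b_2$, with $a_i,b_i\in\operatorname{supp}g_i$. The points $t+a_1+b_2$ and $t+b_1+a_2$ belong to $\mathcal P$ and have sum $a+b$. By (ii) and symmetry we may assume $c=t+a_1+b_2\in K$. Now $a$ and $c$ lie in $(t+a_1)+\operatorname{supp}g_2\subseteq\mathcal P$, so $g_2$ carries $\{a,c\}$. Likewise $g_1$ carries $\{c,b\}$. ∎

### 3.2. Exchanging clusters

The next elementary lemma records the consequences of transitivity that we need.

**Lemma 3** *Suppose that $\chi_\pi+\chi_\sigma=\chi_\rho+\chi_\tau$.*

*(a) For every item $v$, $\{\pi(v),\sigma(v)\}=\{\rho(v),\tau(v)\}$ as multisets.*

*(b) If $\pi$ and $\sigma$ each have three clusters, and some items $r_1,r_2,r_3$ are pairwise apart in both, then $\rho\in\{\pi,\sigma\}$.*

*Proof.* (a) We have $\mathbf 1_{\pi(v)}+\mathbf 1_{\sigma(v)}=\mathbf 1_{\rho(v)}+\mathbf 1_{\tau(v)}$. By symmetry let $\rho(v)$ be a largest of these four sets. It lies in $\pi(v)\cup\sigma(v)$. It cannot contain both an item of $\pi(v)\setminus\sigma(v)$ and an item of $\sigma(v)\setminus\pi(v)$, since those items are together in neither $\pi$ nor $\sigma$. So it is contained in, and hence equal to, one of $\pi(v),\sigma(v)$. The remaining two sets are then equal as well.

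(b) Call an index $i$ active if $\pi(r_i)\ne\sigma(r_i)$. By (a), an active index is either *straight*, with $\rho(r_i)=\pi(r_i)$ and $\tau(r_i)=\sigma(r_i)$, or *crossed*, with the roles of $\pi$ and $\sigma$ exchanged.

Link $i\ne j$ if $\pi(r_i)$ meets $\sigma(r_j)$ or $\pi(r_j)$ meets $\sigma(r_i)$. The active indices are exactly those with a link. Two distinct overlapping sets cannot both be clusters of $\rho$, or both of $\tau$, so linked indices have the same type. A graph on at most three vertices with no isolated vertex is connected. Thus all active indices have the same type. ∎

### 3.3. Optimality

**Theorem 1** *For every $n\ge2$, a circuit for which $\log F-M$ is bounded on $\mathbb R^E$ has cost at least $(3^{n-1}-1)/2$. In particular, Algorithm 1 has the least cost among circuits computing $Z$, and among circuits computing $e^M$.*

*Proof.* Let $\mathcal P$ consist of all the vectors $\chi_\pi$, and $K$ of those with at most three clusters. Then

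$$|K|=1+(2^{n-1}-1)+\frac{3^n-3\cdot2^n+3}{6}=\frac{3^{n-1}+1}{2}.$$

We check the conditions of Lemma 2. The number of clusters of $\pi$ is $\sum_v1/|\pi(v)|$. So if $\chi_\pi+\chi_\sigma=\chi_\rho+\chi_\tau$, Lemma 3(a) shows that $\rho,\tau$ have the same total number of clusters as $\pi,\sigma$. This gives (ii).

For (i), let $\pi\ne\sigma$ have at most three clusters each, and suppose $\chi_\pi+t=\chi_{\pi'}$ and $\chi_\sigma+t=\chi_{\sigma'}$. Then $\chi_\pi+\chi_{\sigma'}=\chi_\sigma+\chi_{\pi'}$. By Lemma 3(a), every cluster of $\pi$ which is not a cluster of $\sigma$ is a cluster of $\pi'$. Now $\pi$ and $\sigma$ share at most one cluster, since sharing two would make them equal. Hence $\pi'$ refines $\pi$, and $t\le0$ coordinatewise. The second pair in (i) gives $-t\le0$ in the same way. ∎

This proof identifies the support by letting the weights tend to infinity. An $\varepsilon$-accurate circuit may omit valid monomials and contain invalid ones, so approximation needs a different argument.

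## 4. APPROXIMATE INFERENCE

Throughout this section $n\ge2$ and $4(\log n)/n\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small absolute constant. In particular $n$ is large.

### 4.1. A cheaper circuit

Most of the work in Algorithm 1 is spent on three groups of nearly equal size. We keep one group exact and search only a covering code for the division between the other two, correcting each codeword to first order. Covering codes are used in a similar way for satisfiability in [19].

Put $r=\lfloor n\sqrt{\varepsilon/2}\rfloor$. For each $S\subseteq[n]$ with $|S|\ge2n/5$, fix a set $\mathcal C_S\subseteq\{\pm1\}^S$ such that every sign vector is within Hamming distance $r$ of a member. A random choice of $\lceil n2^{|S|}/\binom{|S|}{r}\rceil$ vectors fails with probability at most $2^ne^{-n}<1$, so this many suffice.

For $y\in\{\pm1\}^S$, let $\chi_y$ indicate the pairs in $S$ with equal signs. Let $y^U$ be $y$ with the signs in $U$ reversed.

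**Algorithm 2** *Subset recursion with linearised corrections.*

1. Compute $Z_S$ by (2) for all $S\subseteq[n]$ with $|S|\le3n/5$.
2. For all $S$ with $|S|\ge2n/5$, compute
$$G_S=\bigoplus_{y\in\mathcal C_S}x^{\chi_y}\bigoplus_{U\subseteq S,\ |U|\le r}\ \prod_{v\in U}x^{\chi_{y^{\{v\}}}-\chi_y}.$$
3. Output
$$F=\bigoplus_{2n/5\le|S|\le3n/5}Z_SZ_{[n]\setminus S}\ \oplus\bigoplus_{|S|\ge2n/5}G_SZ_{[n]\setminus S}.$$

**Lemma 4** *Whether $\oplus$ is $+$ or $\max$, the output of Algorithm 2 satisfies both bounds in Definition 5. Its cost is at most $3^n\exp(-cn\sqrt\varepsilon\log(1/\varepsilon))$ for an absolute constant $c>0$.*

*Proof.* The exponent of the term $(y,U)$ of $G_S$ differs from $\chi_{y^U}$ by $\pm2$ on the pairs inside $U$, and agrees with it elsewhere. So every exponent of $F$ is within $\ell_1$-distance $r^2$ of some $\chi_\pi$.

Conversely, take any $\pi$. If one or two of its clusters cover at least $2n/5$ items, the second part of step 3 contains an exponent within $r^2$ of $\chi_\pi$. Otherwise the largest cluster has fewer than $2n/5$ items and every other has fewer than $n/5$. Adding clusters in decreasing order of size then produces a union of size between $2n/5$ and $3n/5$. Thus $\chi_\pi$ occurs in the first part of step 3.

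The expansion of $F$ has at most $(2^n+8^n)n^n\le n^{2n}$ terms, counted with multiplicity, each with coefficient 1. On $Q$ we therefore have

$$M-r^2\le\log F\le M+r^2+2n\log n.$$

By (1), both errors are at most $r^2+2n\log n\le\varepsilon n^2$.

Step 1 costs at most $\sum_{k\le3n/5}\binom nk2^k\le3^ne^{-2n/225}$, by Hoeffding's inequality. The inner sum in step 2 has the form $\bigoplus_{|U|\le r}\prod_{i\in U}t_i$. It costs at most $nr$, using the recursion $f_{i,j}=f_{i-1,j}\oplus t_if_{i-1,j-1}$ with $f_{0,j}=f_{i,0}=1$. Since $\sum_S2^{|S|}=3^n$, step 2 costs $O(n^3)\,3^n(2n/(5r))^{-r}$. Step 3 costs at most $2^{n+1}$. As $r\ge\sqrt n$ and $\varepsilon_0$ is small, the total has the stated form. ∎

Counting products as well, including those needed to build the leaves, would change this bound only by a polynomial factor.

### 4.2. Slopes of gates

We turn to the lower bound. Fix an $\varepsilon$-accurate circuit of cost at most $3^n$, and put

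$$\Delta=2\varepsilon n^2,\qquad\eta=\tfrac12\,3^{-n},\qquad\Lambda=5\varepsilon n^2,\qquad\Gamma=60\Lambda.$$

By (1) we have $|\log F-M|\le\Delta$ on $Q$. Also $2\Delta+\log(1/\eta)\le\Lambda$.

For a clustering $\pi$ define

$$R_\pi(w)=M(w)-\langle\chi_\pi,w\rangle,\qquad w_\pi=\chi_\pi-\tfrac12\mathbf 1,\qquad Q_\pi=w_\pi+[-\tfrac12,\tfrac12]^E.$$

Then $0\in Q_\pi\subseteq Q$. On $Q_\pi$ the weights are nonnegative within the clusters of $\pi$ and nonpositive between them, so $R_\pi=0$ there.

**Definition 6** *Slope.*

An integer vector $z\in\mathbb Z^E$ is a *$\pi$-slope* of a gate $g$ if

$$-\Gamma\le\log g(w)-\log g(0)-\langle z,w\rangle\le R_\pi(w)+\Gamma\qquad\text{for all }w\in Q.$$

For example, $\chi_\pi$ is a $\pi$-slope of $F$.

On $Q_\pi$ the middle expression has absolute value at most $\Gamma$. A linear form bounded by $\gamma$ in absolute value on $Q_\pi$ has $\ell_1$-norm at most $2\gamma$. This gives the following.

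**Observation 1** *Two $\pi$-slopes of one gate differ by at most $4\Gamma$ in $\ell_1$-norm. A $\pi$-slope of a leaf is within $2\Gamma$ of its exponent. If $z,z_1,z_2$ are $\pi$-slopes of a product gate and its children, then $\|z-z_1-z_2\|_1\le6\Gamma$.*

**Lemma 5** *For every $\pi$ there is a set $D_\pi$ of gates, containing the output, such that:*

1. *every gate in $D_\pi$ has a $\pi$-slope;*
2. *both children of a product gate in $D_\pi$ belong to $D_\pi$;*
3. *every sum gate in $D_\pi$ has a child in $D_\pi$ with which it shares a $\pi$-slope.*

*Proof. Step 1: selecting the gates.* A *context* for $g$ is a positive log-convex function $h$ with $hg\le F$ everywhere. Call $g$ *heavy* if some context satisfies $(hg)(w_\pi)\ge\eta F(w_\pi)$. Call a wire from a sum gate $g$ to its child $g_i$ *heavy* if some context $h$ for $g$ satisfies $(hg_i)(w_\pi)\ge\eta F(w_\pi)$.

The output is heavy. So are the children of a heavy product gate, as we may multiply the context by the other child. Since $g_i\le g$, the lower end of a heavy wire is heavy too.

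Define *live* gates recursively. Leaves are live, a product gate is live if both children are, and a sum gate is live if it has a heavy wire to a live child. We claim that the output is live.

Suppose not, and run the following random walk from the output:

- At a product gate, move to a fixed child that is not live.
- At a $+$ gate $g$, move to $g_i$ with probability $g_i(w_\pi)/g(w_\pi)$.
- At a $\max$ gate, move to a fixed child attaining the maximum at $w_\pi$.

Stop on leaving a sum gate by a wire that is not heavy. Until then the walk visits only gates that are not live, and so it visits no leaf. It must therefore stop. Sum gates have at most $2\cdot3^n$ wires in total, so some wire $g\to g_i$ that is not heavy is crossed with probability at least $\eta$.

For each possible route of the walk from the output to $g$, multiply the children not taken at its product gates. Let $h$ be the sum of these products, which is log-convex. Define $h_f$ in the same way for routes starting at a gate $f$. Induction upwards from $h_g=1$ gives $h_fg\le f$, because only one child is followed at product and $\max$ gates. Thus $h$ is a context for $g$. The transition probabilities along each route telescope, so the probability of crossing $g\to g_i$ is $(hg_i)(w_\pi)/F(w_\pi)$. The wire is therefore heavy, a contradiction.

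Form $D_\pi$ by starting at the output, following both wires at product gates, and following one heavy wire to a live child at sum gates. All gates reached are heavy.

*Step 2: finding integer slopes.* Let $g$ be a heavy gate and $g'=g$, or let $g\to g'$ be a heavy wire. It remains to find a common $\pi$-slope of $g$ and $g'$.

Let $h$ be the context witnessing heaviness. Choose $y$ such that $\chi_\pi-y$ is a subgradient of $\log h$ at $w_\pi$, and put $b=\log g'(w_\pi)$. We have $\log g\le M+\Delta-\log h$ on $Q$, and

$$\log h(w_\pi)\ge\log\eta+\langle\chi_\pi,w_\pi\rangle-\Delta-b.$$

It follows that for $w\in Q$,

$$\log g'(w)\le\log g(w)\le b+\langle y,w-w_\pi\rangle+R_\pi(w)+\Lambda. \tag{3}$$

In the circuit for $g'$, replace every $\max$ gate by a child attaining the maximum at $w_\pi$. The result is a positive combination of monomials which is at most $g'$, with equality at $w_\pi$. Let $J\in\mathbb Z^E$ be the exponent of a random term, chosen in proportion to its value at $w_\pi$. For every $u$,

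$$\log g'(w_\pi+u)\ge b+\log\mathbb E\,e^{\langle J,u\rangle}\ge b+\langle\mathbb EJ,u\rangle. \tag{4}$$

Comparing (3) and (4) on $Q_\pi$ gives

$$\mathbb E\,e^{\langle J-y,u\rangle}\le e^\Lambda\qquad\text{whenever }\|u\|_\infty\le\tfrac12.$$

By Jensen's inequality, $\|\mathbb EJ-y\|_1\le2\Lambda$.

If $J'$ is an independent copy of $J$, the same bound at $u$ and $-u$ gives $\mathbb E\,e^{\langle J-J',u\rangle}\le e^{2\Lambda}$. Average this over $u\in\{\pm\frac12\}^E$. For integers $k$ we have $\log\cosh(k/2)\ge|k|\log\cosh(1/2)\ge|k|/9$. Hence

$$\mathbb E\,e^{\|J-J'\|_1/9}\le e^{2\Lambda},\qquad\text{and so}\qquad\mathbb E\|J-J'\|_1\le18\Lambda.$$

Some value $z\in\mathbb Z^E$ of $J'$ therefore satisfies $\|\mathbb EJ-z\|_1\le18\Lambda$, and then $\|y-z\|_1\le20\Lambda$.

Since $\|w-w_\pi\|_\infty\le3/2$ on $Q$, inequalities (3) and (4) give, for both $f=g$ and $f=g'$,

$$-27\Lambda\le\log f(w)-b-\langle z,w-w_\pi\rangle\le R_\pi(w)+31\Lambda.$$

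Subtracting the case $w=0$ shows that $z$ is a $\pi$-slope of both gates. ∎

### 4.3. Exchanging clusters approximately

Put $s=\lceil1000\sqrt\Gamma\,\rceil$. Then $s=\Theta(n\sqrt\varepsilon)$ and $\Gamma\le10^{-6}s^2$. By the choice of $\varepsilon_0$ we may assume $4s\le n$.

Fix disjoint sets $A_1,A_2,A_3$ of $s$ items each. Let $A$ be their union and put $V=[n]\setminus A$. A colouring $V\to\{1,2,3\}$ defines a clustering with three clusters, by joining colour class $i$ to $A_i$. Let $K$ be a maximal family of these clusterings whose colourings differ pairwise in at least $s$ places. Then $|K|\ge2$, and the usual volume bound gives

$$|K|\ge\frac{3^{n-3s}}{\sum_{i\le s}\binom ni2^i}\ge3^n\Big(\frac{54en}{s}\Big)^{-s}. \tag{5}$$

We measure vectors with the seminorm

$$N(d)=\max_{H\subseteq V,\ |H|=s}\ \sum_{v\in H}\sum_{u\in A}|d_{uv}|\ \le\ \|d\|_1.$$

Each item of $H$ whose colour differs between two clusterings contributes $2s$, and the others contribute nothing. So the members of $K$ are equidistant:

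$$N(\chi_\pi-\chi_\sigma)=2s^2\qquad\text{for distinct }\pi,\sigma\in K. \tag{6}$$

**Lemma 6** *Let $\pi,\sigma\in K$, and let $a,b\in\mathbb Z^E$ satisfy $a+b=\chi_\pi+\chi_\sigma$. Suppose that $\langle a,w\rangle$ and $\langle b,w\rangle$ are at most $M(w)+2\Gamma$ for all $w\in Q$. Then*

$$\min\{N(a-\chi_\pi),\,N(a-\chi_\sigma)\}\le s^2/5.$$

*Proof.* Let $P$ be the convex hull of the vectors of all clusterings. By the minimax theorem, the $\ell_1$-distance from $a$ to $P$ is $\max_{w\in Q}(\langle a,w\rangle-M(w))$. So there are $\tilde a,\tilde b\in P$ within distance $2\Gamma$ of $a,b$ respectively.

Call a pair $e$ *bad* if $|a_e-\tilde a_e|\ge1/3$ or $|b_e-\tilde b_e|\ge1/3$, and *good* otherwise. There are at most $12\Gamma$ bad pairs.

Let $X$ be a set of items which contains no bad pair and meets each $A_i$. By integrality, $a$ and $b$ take values in $\{0,1\}$ on $X$. The inequality $\tilde a_{ij}+\tilde a_{jk}-\tilde a_{ik}\le1$ holds on $P$, so $a_{ij}+a_{jk}-a_{ik}<2$ on $X$, and likewise for $b$. Thus $a$ and $b$ restrict to clusterings of $X$. By Lemma 3(b),

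$$a\text{ agrees on all of }X\text{ with }\chi_\pi,\text{ or on all of }X\text{ with }\chi_\sigma. \tag{7}$$

Suppose that both seminorms exceed $s^2/5$. Bad pairs contribute at most $2\Gamma+12\Gamma\le s^2/10$ to either. Hence there is a set $E_1$ of at least $s^2/10$ good pairs on which $a$ differs from $\chi_\pi$, all joining $A$ to a single $s$-element subset of $V$. There is a similar set $E_2$ for $\sigma$. Every item lies in at most $3s$ pairs of each set.

Choose $e_1\in E_1$, $e_2\in E_2$ and $r_i\in A_i$ independently and uniformly. Let $X$ be the union of the five sets $e_1,e_2,\{r_1\},\{r_2\},\{r_3\}$. Each of them contains a given item with probability at most $30/s$. A bad pair inside $X$ must have its ends in two different sets among the five. The expected number of bad pairs inside $X$ is therefore at most

$$12\Gamma\cdot20\cdot(30/s)^2<1.$$

Some choice of $X$ contains no bad pair. Since it contains $e_1$ and $e_2$, this contradicts (7). ∎

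### 4.4. Results and limitations

**Theorem 2** *There are absolute constants $\varepsilon_0,c,C>0$ with the following property. For $n\ge2$ and $4(\log n)/n\le\varepsilon\le\varepsilon_0$, the least cost $L(n,\varepsilon)$ of an $\varepsilon$-accurate circuit satisfies*

$$3^ne^{-Cn\sqrt\varepsilon\log(1/\varepsilon)}\ \le\ L(n,\varepsilon)\ \le\ 3^ne^{-cn\sqrt\varepsilon\log(1/\varepsilon)}.$$

*These bounds hold separately for the targets $\log Z$ and $M$. They also hold if all sum gates must be $+$, or all must be $\max$.*

*Proof.* The upper bound is Lemma 4. For the lower bound we may assume that the cost is at most $3^n$. We apply Lemma 1 to the family $K$ of Section 4.3.

Let $U_g=\{\pi\in K:g\in D_\pi\}$. For each $\pi\in U_g$ fix a $\pi$-slope $z_g^\pi$, taking $z_F^\pi=\chi_\pi$. For distinct $\pi,\sigma\in U_g$ put $d=z_g^\sigma-z_g^\pi$. Definition 6 gives, on $Q$,

$$\langle d,w\rangle\le R_\pi(w)+2\Gamma,\qquad-\langle d,w\rangle\le R_\sigma(w)+2\Gamma.$$

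So Lemma 6 applies to $a=\chi_\pi+d$ and $b=\chi_\sigma-d$. By (6), exactly one of the following holds:

- $g$ *confuses* $\pi$ and $\sigma$, meaning that $N(d)\le s^2/5$;
- $g$ *separates* them, meaning that $N(d-(\chi_\sigma-\chi_\pi))\le s^2/5$. In this case $N(d)\ge9s^2/5$.

We claim that a gate which separates one pair in $U_g$ separates every pair. Otherwise there are distinct $\pi,\sigma,\tau\in U_g$ such that $g$ confuses $\pi,\sigma$ and separates $\sigma,\tau$. Then $N(z_g^\tau-z_g^\pi)\ge8s^2/5$, so $g$ also separates $\pi,\tau$. The three defining inequalities now give $N(\chi_\pi-\chi_\sigma)\le3s^2/5$, contradicting (6).

Set $K_g=U_g$ if $g$ separates some pair, and $K_g=\varnothing$ otherwise. We check the conditions of Lemma 1 using Observation 1.

1. We have $K_F=K$. At a leaf $N(d)\le4\Gamma$, so no pair is separated.

2. Let $g$ be a sum gate with $K_g\ne\varnothing$. Let $U_i$ consist of those $\pi\in U_g$ for which $g_i$ belongs to $D_\pi$ and shares a $\pi$-slope with $g$. Then $K_g=U_1\cup U_2$, and $\|z_g^\pi-z_{g_i}^\pi\|_1\le8\Gamma$ for $\pi\in U_i$. For distinct $\pi,\sigma\in U_i$ we get
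$$N(z_{g_i}^\sigma-z_{g_i}^\pi)\ge9s^2/5-16\Gamma>s^2/5,$$
so $g_i$ separates them. Hence $g_i$ carries $U_i$.

3. Let $g$ be a product gate separating $\pi,\sigma$. We have $U_g\subseteq U_{g_1}\cap U_{g_2}$. If both children confused this pair, then $N(d)\le2s^2/5+12\Gamma<9s^2/5$, which is false. So one child separates the pair, and that child carries all of $K_g$.

The cost is therefore at least $|K|-1\ge|K|/2$. Since $s=\Theta(n\sqrt\varepsilon)$, the result follows from (5). ∎

We have not optimised the constants, and the value of $\varepsilon_0$ given by this proof is very small. Integer exponents are used in both Lemma 5 and Lemma 6, which is why the argument does not extend to linear programs.

## 5. EXTENSIONS

### 5.1. A coagulation-fragmentation HMM

We now consider the two-parameter model suggested in [1, Section 5.2.1]. Fix $p,q>0$ with $p+q\le1$, and let the initial clustering be uniform. At each step:

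- with probability $p$, a uniformly chosen cluster is split uniformly into two nonempty parts;
- with probability $q$, a uniformly chosen pair of clusters is merged;
- otherwise, or if the chosen move is impossible, nothing changes.

The evidence at time $t$ is a vector $w^t\in\mathbb R^E$ of pairwise log-likelihood ratios. As in the hardness result of [1], we allow arbitrary evidence. The *score* of a path $\gamma=(\pi_1,\dots,\pi_T)$ is $\sum_t\langle\chi_{\pi_t},w^t\rangle$. Up to a factor that does not depend on the path, the likelihood and the Viterbi value are

$$\sum_\gamma\Pr(\gamma)\,e^{\operatorname{score}(\gamma)}\qquad\text{and}\qquad\max_\gamma\ \Pr(\gamma)\,e^{\operatorname{score}(\gamma)}. \tag{8}$$

Every split reverses a merge, so there are at most $n^2B_n$ possible transitions. The forward and Viterbi algorithms thus evaluate (8) in $O(Tn^2B_n)$ operations.

### 5.2. Probing a fixed clustering

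The chain makes at most one move per step. By keeping three auxiliary items $\alpha,\beta,\kappa$ in motion, we can freeze the clustering of the remaining *data items* $1,\dots,m$, where $m=n-3$, and examine it repeatedly.

Divide time into *rounds* with local times $0,1,\dots,2m+2$, the last time of one round being the first of the next. Call a path *regular* if in every round:

1. at times $0$ and $2m+2$, the set $\{\alpha,\beta,\kappa\}$ is a cluster;
2. at odd times, $\alpha$ and $\beta$ are apart, and no auxiliary item is with a data item;
3. at time $2i$, for $1\le i\le m$, the item $\alpha$ is with the data item $i$.

Each requirement prescribes the values of certain pair indicators.

**Lemma 7** *Regular paths with $k$ rounds and positive probability correspond bijectively to pairs $(\pi,\xi)$, where $\pi$ is a clustering of the data items and $\xi\in\{0,1\}^k$. The quantities $\chi_\pi(ij)$, $\xi_\ell$ and $\xi_\ell\chi_\pi(ij)$ all occur as pair indicators of the path, at positions that do not depend on $(\pi,\xi)$.*

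*Proof.* The first move of round $\ell$ must split the auxiliary cluster into $\{\alpha,\kappa\},\{\beta\}$ or into $\{\alpha\},\{\beta,\kappa\}$. Put $\xi_\ell=1$ in the first case and $\xi_\ell=0$ in the second. The move to time $2i$ must merge the clusters of $\alpha$ and $i$. The next move must separate the auxiliary items from the data items, so it undoes that merge. The last move reunites the auxiliary items.

All these moves have positive probability, and none changes the clustering $\pi$ of the data items. In round $\ell$ the indicator of $\alpha\kappa$ at time 1 is $\xi_\ell$. For $j\ne i$, the indicator of $\kappa j$ at time $2i$ is $\xi_\ell\chi_\pi(ij)$. ∎

### 5.3. Theoretical limitations

The Strong Exponential Time Hypothesis (SETH) [20] states that for each $\delta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$.

**Theorem 3** *Fix $p,q>0$ with $p+q\le1$, and consider either quantity in (8).*

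*(a) Let $n\ge5$ and $T\ge2n^2\log_2n$. A circuit which computes the quantity for all evidence, even up to a factor depending only on $n$ and $T$, has cost at least $B_{n-3}-1$.*

*(b) Assume SETH and let $\delta>0$. No algorithm approximates its logarithm within 1, for all integer evidence bounded by $W$ in absolute value, in time $B_n^{1-\delta}\operatorname{poly}(n,T,W)$.*

Since $B_n\le n^3B_{n-3}$, part (a) is tight up to a polynomial factor when $T$ is polynomial in $n$.

*Proof.* (a) Let $\mathcal P$ be the set of indicator vectors of paths with positive probability. There is time for $\lceil\log_2B_m\rceil$ complete rounds. We fill the remaining time with further rounds, cutting the last one short if necessary. Give the clusterings $\pi$ of the data items distinct labels $\xi(\pi)$, using the first $\lceil\log_2B_m\rceil$ bits and setting any others to zero. Let $K$ consist of the vectors of the $B_m$ regular paths $(\pi,\xi(\pi))$. We claim that

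$$a,b\in K,\quad c,c'\in\mathcal P,\quad a+b=c+c'\quad\Longrightarrow\quad c\in\{a,b\}. \tag{9}$$

The vectors $c,c'$ agree with $a,b$ wherever the latter agree with each other. So they are regular, and we may assume $a\ne b$. There is then a round $\ell$ in which the bits of $a,b$ differ, and a data pair $e$ on which their clusterings differ.

The triple of coordinates $(\xi_\ell,\chi_\pi(e),\xi_\ell\chi_\pi(e))$ has four possible values, and these are affinely independent. Its value at $c$ must therefore be its value at $a$ or at $b$. Thus $c$ agrees with $a$ at $\ell$ if and only if it does so at $e$. This holds for every such $\ell$ and $e$, so Lemma 7 gives (9).

Condition (ii) of Lemma 2 follows at once. For (i), apply (9) to $(a+t)+(a'-t)$ and to $(b+t)+(a'-t)$. If $t\ne0$ we obtain $a+t=a'=b+t$, contradicting $a\ne b$. Lemma 2 now gives the bound.

(b) Take a CNF formula with $\nu$ variables, where $\nu$ is large, and put $h=\lfloor\log_2(\nu/\log_2^2\nu)\rfloor$. The data items are $2^h$ *anchors*, named by the strings in $\{0,1\}^h$, and $\lceil\nu/h\rceil$ *carriers*, each responsible for at most $h$ variables. Then

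$$n=(1+o(1))\frac{\nu}{\log_2\nu},\qquad B_n\le n^n\le2^{(1+o(1))\nu}.$$

Call $\pi$ *proper* if the anchors are pairwise apart and each carrier is with an anchor. The name of that anchor assigns values to the carrier's variables. Every assignment arises in this way, and on proper clusterings each literal is an affine function of $\chi_\pi$.

For each clause $y_1\vee\dots\vee y_k$ and each $j\le k$, form the affine function

$$f=y_j-y_1-\dots-y_{j-1}.$$

Then $\max(0,f)$ is 1 if $y_j$ is the first true literal of the clause, and 0 otherwise. Use one round $\ell$ for each such function $f_\ell$. By Lemma 7, there are integer weights under which the regular path $(\pi,\xi)$ scores $\sum_\ell\xi_\ell f_\ell(\chi_\pi)$. For proper $\pi$, the maximum over $\xi$ is the number of satisfied clauses.

We add two further layers of weights. Each uses a magnitude greater than twice the total absolute weight already assigned.

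1. Reward every carrier–anchor pair equally at the initial time.
2. Enforce regularity and the initial separation of the anchors, by rewarding each indicator prescribed to be 1 and penalising each indicator prescribed to be 0.

The second layer forces a highest-scoring path to be regular with separated anchors. Each carrier is then with at most one anchor, so the first layer forces $\pi$ to be proper. Hence the highest score, $\mathrm{OPT}$, is a known constant plus the maximum number of satisfiable clauses.

Every move of a regular path has probability at least $\min(p,q)/(n^22^n)$. If we multiply all weights by a positive integer $\lambda$, the logarithms of both quantities in (8) therefore lie in

$$[\lambda\,\mathrm{OPT}-O(nT+n\log n),\ \lambda\,\mathrm{OPT}].$$

For a polynomially large $\lambda$, an approximation within 1 determines $\mathrm{OPT}$. Both $T$ and $W$ are polynomial in the size of the formula. The proposed algorithm would thus decide satisfiability in time $2^{(1-\delta+o(1))\nu}$ times a polynomial, contradicting SETH. ∎

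## 6. CONCLUSIONS

Among circuits built from products, sums and maxima, the subset recursion uses exactly the least number of sums and maxima for exact inference with triangular potentials. Bounding the log-odds and accepting a small error $\varepsilon n^2$ in the logarithm lowers the base 3 by only $\Theta(\sqrt\varepsilon\log(1/\varepsilon))$. A substantially faster method at this accuracy must use some other operation, such as subtraction or branching on the data.

In the dynamic setting, having only two parameters does not make worst-case inference tractable. The cost rises from $2^{O(n)}$ to $2^{(1-o(1))n\log_2n}$ for circuits, and under SETH for all algorithms.

It remains open to find the leading constant in the exponent of Theorem 2, and the largest error for which circuits must be exponential. Our results also leave open the complexity of inference when the evidence is drawn from the model itself.
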